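\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dprod}[2]{\langle #1, #2\rangle}

\begin{document}
\title{Hyperfiniteness and the Limits of Compression in Tensor Product Graph Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tensor product embedding stores a directed graph in a $d\times d$ matrix. The matrix and its transpose send the code of a vertex to the sums of the codes of its in- and out-neighbors, and further symmetric matrices select classes of vertices. We ask how small $d$ can be if these operations must have root-mean-square error $\epsilon$, with no clean-up step, when the pseudo-orthonormal codes may be tailored to the graph. We consider $N$-vertex graphs of bounded degree, under their worst coloring with a sufficiently large constant number of colors. For every such graph we bound $d$ from above and below by one parameter, which measures how easily the graph breaks into small pieces. Over planar graphs the optimal dimension is $2^{\Theta(1/\epsilon^2)}\log N$, for small $\epsilon$ and large $N$. Expanders need $(1-O(\epsilon^2))N-2$ dimensions. A class closed under subgraphs has dimension $O(\log N)$ for every fixed $\epsilon$ exactly when it is hyperfinite. If such a class has dimension $o(N)$ for every fixed $\epsilon$, then it already has dimension $O(\log N\log\log N)$.
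\end{abstract}

\section{Introduction}

An adjacency matrix turns questions about a graph into linear algebra, but its side length is the number of vertices $N$. Qiu \cite{Qiu} proposed to shrink it by giving the vertices nearly orthogonal unit codes $\phi_v\in\R^d$ and storing
\[
G=\sum_{u\to v}\phi_u\phi_v^T .
\]
If the codes are exactly orthonormal and $P_S=\sum_{v\in S}\phi_v\phi_v^T$, then
\begin{equation}\label{eq:ops}
G\phi_v=\sum_{u\to v}\phi_u,\qquad G^T\phi_v=\sum_{v\to w}\phi_w,\qquad P_S\phi_v=1_{v\in S}\,\phi_v .
\end{equation}
Walks, degrees and induced subgraphs are obtained by multiplying these matrices.

The capacity analysis in \cite{Qiu} concerns random codes and single scalar queries. For a bounded-degree graph with $\Theta(N)$ edges, it gives $d\approx N^{1/2}$ for detecting an edge and $d\approx N^{2/3}$ for detecting a walk of length two. It leaves open how much better the best codes are, and whether the identities \eqref{eq:ops} themselves survive compression. These identities are what allow the output of one operation to be passed to the next.

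\textbf{We show that the available compression is decided by how easily the graph breaks into small pieces.} Fix a degree bound $\Delta$ and a number $q\ge 2\Delta^2+2$ of colors. Let $d_\epsilon(\Gamma)$ be the least dimension in which \eqref{eq:ops} can hold with root-mean-square error $\epsilon$, where $S$ ranges over the classes of a worst-case coloring of the graph $\Gamma$. The codes and matrices may depend on the colored graph. We define a piece size $\sigma_\Gamma$ and prove, for every $\Gamma$ of degree at most $\Delta$ and every $0<\epsilon\le\frac12$, that
\begin{equation}\label{eq:main}
c\,\epsilon^2\min\{N,\;2^{\sigma_\Gamma(C\epsilon)/8}\log N\}\;\le\; d_\epsilon(\Gamma)\;\le\;\epsilon^{-2}\,(2\sigma_\Gamma(c\epsilon))^{C\sigma_\Gamma(c\epsilon)}\log N .
\end{equation}
The constants depend only on $\Delta$ and $q$. These bounds and their proofs give the following results.
\begin{enumerate}
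\item Every planar graph has $d_\epsilon\le 2^{C/\epsilon^2}\log N$. For small $\epsilon$, large square grids have $d_\epsilon\ge 2^{c/\epsilon^2}\log N$.
\item Expanders have $d_\epsilon\ge(1-O(\epsilon^2))N-2$. There are also uncolored directed graphs of bounded degree on which the edge and degree formulas of \cite{Qiu} cannot all hold to within a small constant unless $d=\Omega(N)$, whichever pseudo-orthonormal codes are used.
\item A class closed under subgraphs has $d_\epsilon=O(\log N)$ for every $\epsilon$ if and only if it is hyperfinite. In that case, for each fixed length, dimension $O(\log N)$ suffices to answer all walk queries of that length at every pair of vertices.
\item If a class closed under subgraphs has $d_\epsilon=o(N)$ for every $\epsilon$, then it has $d_\epsilon=O(\log N\log\log N)$ for every $\epsilon$.
\end{enumerate}
The lower bounds do not apply to edge queries taken alone, or to decoders with a nonlinear clean-up step. The upper bounds concern the dimension of the representation. They do not reduce total storage, since a tailored codebook carries information about the graph.

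\section{Related Work}

Binding by tensor products is due to Smolensky \cite{Smolensky}. Qiu applies it to graphs in \cite{Qiu}, computes the noise of the neighbor query for spherical codes in \cite{QiuMem}, and discusses the scaling $d\approx k^{\ell/(\ell+1)}$ for $k$ edges and walks of length $\ell$ in \cite{QiuProj}. All three papers use random codes.

With learned codes, the score $\phi_u^TG\phi_v$ is that of RESCAL \cite{RESCAL}, and Guu, Miller and Liang \cite{Guu} answer path queries by multiplying such matrices. The dimension bounds in \cite{Wang} and \cite{BD} ask only that scores rank or separate edges and non-edges. The closest recent work that we know is by Ravfogel, Yehudai, Bruna and Bietti \cite{Ravfogel}. They show that learned codes of logarithmic dimension let a transformer follow a bounded number of relations for a bounded number of hops, with no condition on the graph. Their lower bound counts bits, and it is vacuous in this regime once the codes have enough multiples of $\log N$ bits. The obstruction found here is geometric: a tensor product embedding represents the reversed graph by the transposed matrix. Section \ref{sec:scope} makes the comparison precise.

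Hyperfinite classes were introduced by Elek \cite{Elek}, and our piece size is an averaged form of Yu's property A \cite{Yu}. A qualitative link between hyperfiniteness and almost commuting operators of finite rank is classical in operator algebras \cite{Connes} \cite{CFW}, and it guided our approach. The exponential in our lower bound is analogous to Erschler's isoperimetric inequality for lamplighter groups \cite{Erschler}. We obtain it from the range of a random walk, as is done for wreath products in \cite{PSC}. Other borrowed tools are credited where they are used. To our knowledge, the bounds \eqref{eq:main} and the four results above are new.

\section{Notation and Terminology}

Throughout, $\Gamma$ is a directed graph without loops on a set $V$ of $N\ge2$ vertices. We call $u$ and $v$ adjacent, written $u\sim v$, if $u\to v$ or $v\to u$. Distance, connectivity and planarity refer to this relation. Every vertex is adjacent to at most $\Delta$ others, where $\Delta\ge2$. The adjacency matrix $A$ has $A_{uv}=1$ when $u\to v$, so its operator norm satisfies $\|A\|\le\Delta$.

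A coloring is any map $\chi:V\to\{1,\dots,q\}$, where $q\ge2\Delta^2+2$ is fixed. The diagonal projection onto color $i$ is $D_i$. The letters $c,C$ denote positive constants that depend only on $\Delta$ and $q$ and may change from line to line. Logarithms are natural, $0<\epsilon\le\frac12$, and $[X,Y]=XY-YX$. The energy of a scalar or vector valued function on $V$ is
\[
\En(f)=\sum_{\{u,v\}:\,u\sim v}\|f(u)-f(v)\|^2 .
\]

\section{Embedding Model Overview}

\subsection{Accurate Embeddings}

An \emph{embedding} of a colored graph consists of unit vectors $\phi_v\in\R^d$, a $d\times d$ matrix $G$, and symmetric $d\times d$ matrices $P_1,\dots,P_q$. Its error at $v$ is defined by
\begin{equation}\label{eq:err}
\err(v)^2=\Big\|G\phi_v-\sum_{u\to v}\phi_u\Big\|^2+\Big\|G^T\phi_v-\sum_{v\to w}\phi_w\Big\|^2+\sum_i\big\|P_i\phi_v-1_{\chi(v)=i}\,\phi_v\big\|^2 .
\end{equation}
The embedding is \emph{$\epsilon$-accurate} if $|\dprod{\phi_u}{\phi_v}|\le\epsilon$ for $u\ne v$ and $\sum_v\err(v)^2\le\epsilon^2N$. It is \emph{uniformly} $\epsilon$-accurate if in addition $\err(v)\le\epsilon$ for every $v$. We let $d_\epsilon(\Gamma)$ be the least $d$ such that every coloring of $\Gamma$ has an $\epsilon$-accurate embedding of dimension $d$. Orthonormal codes show that $d_\epsilon(\Gamma)\le N$.

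The matrices are not required to be sums of tensor products, which makes the lower bounds stronger. Corollary \ref{cor:tensor} shows that they can always be taken to be such sums, at the cost of a factor $\sqrt2$ in root-mean-square error.

\subsection{Piece Size}

A \emph{partition of unity} is a finite family $f=(f_j)_{j\in J}$ of real functions on $V$ with $\sum_jf_j(v)^2=1$ for all $v$. Its \emph{width} is the largest size of a support of an $f_j$. For $\eta>0$, let $\sigma_\Gamma(\eta)$ be the least width of a partition of unity with $\En(f)\le\eta^2N$.

This is a smooth version of a more familiar quantity. Let $s_\Gamma(\delta)$ be the least $s$ such that $V$ can be split into parts of size at most $s$ while separating at most $\delta N$ adjacent pairs. A class of graphs is \emph{hyperfinite} if $s_\Gamma(\delta)$ is bounded on the class for each $\delta>0$. The following comparison is standard.

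\begin{lemma}[Smooth and Sharp Partitions]\label{lem:round}
$s_\Gamma(\sqrt{2\Delta}\,\eta)\le\sigma_\Gamma(\eta)\le s_\Gamma(\eta^2/2)$.
\end{lemma}
\begin{proof}
The indicator functions of a partition give the second inequality. For the first, we use the rounding of Kleinberg and Tardos \cite{KT}. Draw independent uniform points $(j,y)\in J\times[0,1]$, and assign $v$ to the index of the first point with $y<f_j(v)^2$. Each part lies in a support. Vertices $u,v$ are separated with probability at most $\sum_j|f_j(u)^2-f_j(v)^2|\le2\|f(u)-f(v)\|$. There are at most $\Delta N/2$ adjacent pairs, so by Cauchy--Schwarz at most $\sqrt{2\Delta N\,\En(f)}$ are separated on average.
\end{proof}

\section{The Square Root of the Gram Matrix}

In this section we remove the matrices $G$ and $P_i$ from the problem. Let $\Phi$ be the $d\times N$ matrix with columns $\phi_v$, and put $Y=(\Phi^T\Phi)^{1/2}$. Then $Y$ is symmetric and its rows are unit vectors. Let $W$ be the pseudo-inverse of $(\Phi\Phi^T)^{1/2}$. We call $\psi_v=W\phi_v$ the \emph{whitened} codes and write $\Psi=W\Phi$. The singular value decomposition gives
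\begin{equation}\label{eq:polar}
\Phi=\Psi Y,\qquad \Psi^T\Phi=Y,\qquad\|\Psi\|\le1,\qquad \sum_vY_{vv}^2\le\sum_v\|\psi_v\|^2\le d,
\end{equation}
where we used $Y_{vv}=\dprod{\psi_v}{\phi_v}$. The next lemma is a commutator form of the Araki--Yamagami inequality \cite{AY}.

\begin{lemma}[Almost Commutation]\label{lem:comm}
Every embedding satisfies
\[
\|[Y,A]\|_F^2+\sum_{(u,v):\,\chi(u)\ne\chi(v)}Y_{uv}^2\le\sum_v\err(v)^2 .
\]
\end{lemma}
\begin{proof}
Let $M$ be $d\times d$ and $B$ be $N\times N$. Put
\[
T=\begin{pmatrix}0&\Phi\\ \Phi^T&0\end{pmatrix},\qquad Z=\begin{pmatrix}M&0\\0&B\end{pmatrix}.
\]
In an orthonormal eigenbasis of $T$, the entries of $[T,Z]$ are $(\lambda_a-\lambda_b)Z_{ab}$, and those of $[|T|,Z]$ are $(|\lambda_a|-|\lambda_b|)Z_{ab}$. Hence $\|[|T|,Z]\|_F\le\|[T,Z]\|_F$. Since $|T|=(\Phi\Phi^T)^{1/2}\oplus Y$, we obtain
\begin{equation}\label{eq:AY}
\|[Y,B]\|_F^2\le\|M\Phi-\Phi B\|_F^2+\|M^T\Phi-\Phi B^T\|_F^2 .
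\end{equation}
Apply this to $(G,A)$ and to each $(P_i,D_i)$. The claim follows because $\frac12\sum_i\|[Y,D_i]\|_F^2=\sum_{\chi(u)\ne\chi(v)}Y_{uv}^2$.
\end{proof}

\begin{corollary}[Tensor Products Suffice]\label{cor:tensor}
In any embedding, replace $G$ by $\sum_{u\to v}\psi_u\psi_v^T$ and $P_i$ by $\sum_{\chi(v)=i}\psi_v\psi_v^T$. Then $\sum_v\err(v)^2$ at most doubles.
\end{corollary}
\begin{proof}
By \eqref{eq:polar}, $(\Psi B\Psi^T)\Phi-\Phi B=\Psi[B,Y]$ for every $B$. So the new total is at most $2\|[Y,A]\|_F^2+\sum_i\|[Y,D_i]\|_F^2$, which is twice the left side in Lemma \ref{lem:comm}.
\end{proof}

\begin{corollary}[Codes Must Be Tailored]
Suppose that $\chi$ is uniformly random, the codes are independent of $\chi$, and the expectation of $\sum_v\err(v)^2$ is at most $\epsilon^2N$. Then $d\ge(1-2\epsilon^2)N$.
\end{corollary}
\begin{proof}
Distinct vertices receive different colors with probability at least $\frac12$. Thus the expectation of $\sum_{u\ne v}Y_{uv}^2$ is at most $2\epsilon^2N$, and \eqref{eq:polar} applies.
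\end{proof}

\section{Tailored Codes and the Upper Bound}

We build codes in two steps. We first construct a long code on which the matrices act through a small tensor factor, and then we shrink the other factor by a random projection. We use the Johnson--Lindenstrauss lemma \cite{JL} in this form: for any $n\ge2$ vectors and $0<\eta<1$, some linear map into dimension $O(\eta^{-2}\log n)$ preserves their squared norms to within a factor $1\pm\eta$.

\begin{lemma}[Shrinking One Factor]\label{lem:JL}
Let $0<\eta\le\frac1{100}$, and let $x_v\in\R^m\otimes\R^J$ satisfy $|\dprod{x_u}{x_v}-1_{u=v}|\le\eta$. Let $e(v)$ be the error \eqref{eq:err} of these vectors under matrices $G^0\otimes I$ and $P^0_i\otimes I$. Then there are unit codes in $\R^m\otimes\R^r$, with $r\le C\eta^{-2}\log(mN)$ and $|\dprod{\phi_u}{\phi_v}|\le4\eta$ for $u\ne v$, on which $G^0\otimes I$ and $P^0_i\otimes I$ have $\err(v)\le2e(v)+C\eta$.
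\end{lemma}
\begin{proof}
Consider the vectors $x_u\pm x_v$ and the $(q+2)N$ residuals in \eqref{eq:err}. Each consists of $m$ vectors in $\R^J$. Choose a Johnson--Lindenstrauss map $\Pi$ for all of these, and put $y_v=(I\otimes\Pi)x_v$. By polarization, $|\dprod{y_u}{y_v}-1_{u=v}|\le3\eta$. The matrices act only on the first factor, so the residuals of the $y_v$ are the images of the old residuals.

Now set $\phi_v=y_v/\|y_v\|$. Writing $G=G^0\otimes I$,
\[
G\phi_v-\sum_{u\to v}\phi_u=\frac{Gy_v-\sum_{u\to v}y_u}{\|y_v\|}+\sum_{u\to v}\Big(\frac{\|y_u\|}{\|y_v\|}-1\Big)\phi_u .
\]
The last sum has norm at most $C\eta$. The other residuals are treated in the same way.
\end{proof}

\begin{theorem}[Codes from a Partition of Unity]\label{thm:codes}
Let $f$ be a partition of unity on a colored graph. Form a colored graph $\Gamma_0$ as the disjoint union of one copy of each isomorphism type of colored directed graph induced on a support of an $f_j$. Let $m$ be its number of vertices. For $0<\eta\le\frac1{100}$ there is an embedding with $d\le Cm\eta^{-2}\log(mN)$, $|\dprod{\phi_u}{\phi_v}|\le4\eta$ for $u\ne v$, $\|G\|\le\Delta$, $\|P_i\|\le1$, and
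\[
\err(v)\le3\Big(\sum_{u\sim v}\|f(u)-f(v)\|^2\Big)^{1/2}+C\eta\qquad\text{for every }v .
\]
\end{theorem}
\begin{proof}
Let $F_j$ be the support of $f_j$, and let $\iota_j$ be an isomorphism from $F_j$ onto its copy in $\Gamma_0$. The vectors
\[
x_v=\sum_{j:\,v\in F_j}f_j(v)\,e_{\iota_j(v)}\otimes e_j
\]
are orthonormal. Let $G^0$ be the adjacency matrix of $\Gamma_0$ and $P^0_i$ its color projections. The color residuals vanish, and
\[
(G^0\otimes I)x_v-\sum_{u\to v}x_u=\sum_{u\to v}\ \sum_{j:\,u\in F_j}(f_j(v)-f_j(u))\,e_{\iota_j(u)}\otimes e_j .
\]
The terms on the right are orthogonal, and the transpose satisfies the analogous identity. Hence $e(v)^2\le2\sum_{u\sim v}\|f(u)-f(v)\|^2$. Apply Lemma \ref{lem:JL}.
\end{proof}

A piece with at most $s$ vertices is described by listing the color and out-neighbors of each vertex. So width $s$ gives $m\le(2s)^{Cs}$. Taking $s=\sigma_\Gamma(c\epsilon)$ and $\eta=c\epsilon$ proves the upper bound in \eqref{eq:main}.

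Uniform accuracy carries over to compositions.

\begin{corollary}[Composite Queries]\label{cor:words}
Consider a uniformly $\epsilon$-accurate embedding with $\|G\|\le\Delta$ and $\|P_i\|\le1$. Let $M=M_1\cdots M_\ell$ be a product of the matrices $G,G^T,P_i$, and let $B=B_1\cdots B_\ell$ be the corresponding product of $A,A^T,D_i$. Then $|\phi_u^TM\phi_v-B_{uv}|\le(\ell+1)\Delta^\ell\epsilon$ for all $u,v$.
\end{corollary}
\begin{proof}
We have
\begin{equation}\label{eq:tele}
M\Phi-\Phi B=\sum_{k=1}^\ell M_1\cdots M_{k-1}(M_k\Phi-\Phi B_k)B_{k+1}\cdots B_\ell .
\end{equation}
Each $B_k$ has column sums at most $\Delta$, so each column of \eqref{eq:tele} has norm at most $\ell\Delta^{\ell-1}\epsilon$. Also, the entries of $(\Phi^T\Phi-I)B$ have absolute value at most $\Delta^\ell\epsilon$.
\end{proof}

\section{Random Colorings and the Lower Bound}

The lower bound has three steps. Duality turns a large piece size into an inequality for functions of small support. A random walk then shows that, for a suitable coloring, many rows of $Y$ are concentrated on few entries. Finally, a counting argument turns this concentration into a bound on $d$.

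\subsection{A Weight on the Vertices}

\begin{lemma}[Dual Weight]\label{lem:dual}
Suppose $s=\sigma_\Gamma(\eta)\ge2$. Then there is $U_0:V\to[0,\Delta]$ with $\sum_uU_0(u)\ge\eta^2N$ such that $\En(g)\ge\sum_uU_0(u)g(u)^2$ for every real $g$ supported on fewer than $s$ vertices.
\end{lemma}
\begin{proof}
For $w\in\R^V$, let $\Lambda(w)$ be the infimum of $\sum_j\En(g_j)$ over finite families with supports of size less than $s$ and $\sum_jg_j^2\ge w$ pointwise. The function $\Lambda$ is finite and sublinear. Radial projection onto the unit sphere is $1$-Lipschitz outside the open unit ball. So a family with $\sum_jg_j^2\ge1$ can be normalized to a partition of unity without increasing its energy, and therefore $\Lambda(\mathbf 1)\ge\eta^2N$.

By the Hahn--Banach theorem there is $U_0$ with $\dprod{U_0}{w}\le\Lambda(w)$ for all $w$, with equality at $w=\mathbf 1$. Since $\Lambda(w)=0$ for $w\le0$, we have $U_0\ge0$. Taking $w=g^2$ gives the stated inequality, and taking $g=1_{\{u\}}$ gives $U_0(u)\le\Delta$.
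\end{proof}

\subsection{Concentration of the Rows}

\begin{theorem}[Row Concentration]\label{thm:rows}
Let $s\ge2$ be an integer, and let $U:V\to(0,\infty)$ satisfy
\begin{equation}\label{eq:hardy}
\En(g)+\epsilon^2\|g\|^2\ge\sum_uU(u)g(u)^2
\end{equation}
for all $g$ supported on fewer than $s$ vertices. Put $U(V)=\sum_uU(u)$, $\mu=U/U(V)$ and $\theta=2^{-s/4}$. Then there are a coloring and sets $R(u)\subseteq V$ such that:
\begin{enumerate}
\item $\sum_u\mu(u)\,|R(u)\setminus\{u\}|\le2\theta N$.
\item Every $\epsilon$-accurate embedding of this colored graph satisfies
\[
\sum_u\mu(u)\sum_{v\notin R(u)}Y_{uv}^2\le2\sqrt\theta+\frac{C_0\,\epsilon^2N}{U(V)},
\]
where $C_0$ depends only on $\Delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{The coloring.} Greedily choose a coloring $\kappa$ with $\Delta^2+1$ colors in which distinct vertices at distance at most two have different colors. Let $\xi(v)$ be independent fair bits, and put $\chi=(\kappa,\xi)$.

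For each adjacent pair, fix one directed edge $e=(u\to u')$ joining it. Let $\tau_e$ be the set of all edges $v\to v'$ with $\chi(v)=\chi(u)$ and $\chi(v')=\chi(u')$. By the choice of $\kappa$, this is a matching between two color classes.

\textbf{A walker and a follower.} A walker moves on $V$ in continuous time. At $u$, it jumps to each adjacent vertex at rate $1/U(u)$ and dies at rate $\epsilon^2/U(u)$. Its law does not depend on $\xi$. It is reversible with respect to $U$, and its Dirichlet form is the left side of \eqref{eq:hardy}.

A follower starts at a vertex of the same color as the walker. When the walker crosses a fixed edge $e$, in either direction, the follower crosses the edge of $\tau_e$ at its own position. If there is no such edge, or if the walker dies, the pair is killed. This defines a killed Markov chain on
\[
\Omega=\{(u,v):\chi(u)=\chi(v)\}.
\]
It is reversible for the weight that gives $(u,v)$ mass $U(u)$. Write $\|\cdot\|_U$ for the corresponding norm and $e^{-t\mathcal L}$ for the semigroup. The Dirichlet form is
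\begin{equation}\label{eq:form}
\dprod{X}{\mathcal LX}_U=\epsilon^2\|X\|_F^2+\sum_{e=(u\to u')}\Big[\sum_{(v\to v')\in\tau_e}(X_{uv}-X_{u'v'})^2+\sum_{v}X_{uv}^2+\sum_{v'}X_{u'v'}^2\Big].
\end{equation}
Here $e$ runs over the fixed edges. The last two sums run over the vertices of colors $\chi(u)$ and $\chi(u')$, respectively, that $\tau_e$ leaves unmatched.

Put $\beta=2\Delta^2$ and $t=s\log\beta$. Let $p(u,v)$ be the probability that the pair started at $(u,v)$ is alive at time $t$, with $p=0$ outside $\Omega$. Define
\[
R(u)=\{v:p(u,v)\ge\theta\}.
\]

\textbf{Proof of the first claim.} Fix $v\ne u$ and a trajectory $u=u_0,\dots,u_k$ of the walker that visits $\rho$ distinct vertices. If the follower survives, its trajectory $v=v_0,\dots,v_k$ satisfies $\kappa(v_i)=\kappa(u_i)$, so it is determined by $\kappa$. Moreover $v_i\ne u_i$ for all $i$, since distinct vertices with the same value of $\kappa$ have no common neighbor.

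Survival requires $\xi(u_i)=\xi(v_i)$ for all $i$. The pairs $\{u_i,v_i\}$ form a graph on at least $\rho$ vertices with no isolated vertex. It has a spanning forest with at least $\rho/2$ edges, so the probability of survival over $\xi$ is at most $2^{-\rho/2}$.

Now start the walker from $\mu$. Let $\rho$ be the number of vertices visited by time $t$, with $\rho=\infty$ if it has died. If $|F|<s$, then by \eqref{eq:hardy} the semigroup of the walker killed on leaving $F$ has norm at most $e^{-t}$ on $\ell^2(\mu)$. So the walker stays alive and inside $F$ throughout $[0,t]$ with probability at most $e^{-t}\mu(F)$.

The visited set is connected. At most $\Delta^{2j-2}$ connected sets of size $j$ contain a given vertex, since each is the range of a walk of length $2j-2$ from that vertex. Therefore
\[
\mathbb E\,\beta^{-\rho}\le\beta^{-s}+e^{-t}\sum_{F\text{ connected}}\beta^{-|F|}\mu(F)\le\beta^{-s}+e^{-t}\sum_{j\ge1}\Delta^{2j-2}\beta^{-j}\le2\beta^{-s}.
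\]
Jensen's inequality with exponent $\log2/(2\log\beta)<1$ gives $\mathbb E\,2^{-\rho/2}\le2\theta^2$. Thus
\[
\mathbb E_\xi\sum_u\mu(u)\,|R(u)\setminus\{u\}|\le\frac1\theta\,\mathbb E_\xi\sum_u\mu(u)\sum_{v\ne u}p(u,v)\le2\theta N .
\]
We fix a choice of $\xi$ for which the first claim holds.

\textbf{An accurate embedding has small energy.} Let $X$ agree with $Y$ on $\Omega$ and vanish elsewhere, and put $Z=[X,A]$. By Lemma \ref{lem:comm},
\[
\|Z\|_F\le\|[Y,A]\|_F+2\Delta\|Y-X\|_F\le3\Delta\epsilon\sqrt N .
\]
The entries are $Z_{ab}=\sum_{w\to b}X_{aw}-\sum_{a\to w}X_{wb}$, and each of these two sums has at most one term indexed by $\Omega$. For a fixed edge $e=(u\to u')$, the three kinds of terms in \eqref{eq:form} are therefore the squares of
\[
Z_{uv'}=X_{uv}-X_{u'v'},\qquad Z_{vu'}=X_{vu}=X_{uv},\qquad Z_{uv'}=-X_{u'v'} .
\]
The index $(u,v')$ determines $e$, because $u'$ is the only neighbor of $u$ with color $\chi(v')$. Likewise $(v,u')$ determines $e$. So each entry of $Z$ is used at most twice, and
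\[
\dprod{X}{\mathcal LX}_U\le\epsilon^2N+2\|Z\|_F^2\le19\Delta^2\epsilon^2N .
\]

\textbf{Proof of the second claim.} Put $\gamma=\log2/(16\log\beta)$, so that $e^{2\gamma t}=\theta^{-1/2}$. Write $X=X_1+X_2$, where $X_1$ is the projection onto the eigenvalues of $\mathcal L$ in $[0,\gamma]$. Then $\|X_2\|_U^2\le19\Delta^2\epsilon^2N/\gamma$. Also $X_1=e^{-t\mathcal L}X_0$ for some $X_0$ with
\[
\|X_0\|_U^2\le e^{2\gamma t}\|X\|_U^2\le\theta^{-1/2}U(V).
\]
Cauchy--Schwarz gives the pointwise bound $X_1^2\le p\cdot e^{-t\mathcal L}(X_0^2)$, with squares taken entrywise. By reversibility, the semigroup does not increase the weighted sum of a nonnegative function. Hence
\[
\sum_{(u,v)\in\Omega:\ v\notin R(u)}U(u)\,X_1(u,v)^2\le\theta\|X_0\|_U^2\le\sqrt\theta\,U(V).
\]
Finally, \eqref{eq:hardy} for a single vertex gives $U\le\Delta+1$. So by Lemma \ref{lem:comm}, the pairs outside $\Omega$ contribute at most $(\Delta+1)\epsilon^2N$ to $\sum U(u)Y_{uv}^2$. Combining these bounds with $X^2\le2X_1^2+2X_2^2$ proves the claim, with $C_0=38\Delta^2/\gamma+\Delta+1$.
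\end{proof}

\subsection{From Concentration to Dimension}

The next lemma uses Maurey's empirical method \cite{Pisier}. It shows that concentration multiplies the usual packing cost of $\log N$ dimensions.

\begin{lemma}[Counting Codes]\label{lem:count}
Suppose that $|\dprod{\phi_u}{\phi_v}|\le\frac12$ for $u\ne v$. Let $H\subseteq V$ have $n$ elements, let $2\le L\le n$, and put $K=1000$. Suppose that each $u\in H$ has a set $R(u)\subseteq V$ with $|R(u)|\le n/L$ and $\sum_{v\notin R(u)}Y_{uv}^2\le1/K$. Then $d\ge cL\log n/\log L$.
\end{lemma}
\begin{proof}
At most $n/K$ vertices lie in more than $Kn/L$ of the sets $R(u)$. Remove them from all the sets, leaving $R'(u)$. The columns of $Y$ are unit vectors, so
\[
\sum_{u\in H}\sum_{v\notin R'(u)}Y_{uv}^2\le2n/K .
\]
Form a random set $S$ by including each $v$ independently with probability $\pi_v=\min\{1,K\|\psi_v\|^2\}$. By \eqref{eq:polar} we have $\phi_u=\sum_vY_{uv}\psi_v$, which we approximate by
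\[
\hat\phi_u=\sum_{v\in S\cap R'(u)}Y_{uv}\psi_v/\pi_v .
\]
The variance of $\hat\phi_u$ is at most $\sum_vY_{uv}^2/K=1/K$. Its squared bias is at most $\sum_{v\notin R'(u)}Y_{uv}^2$, because $\|\Psi\|\le1$. Consequently
\[
\mathbb E\sum_{u\in H}\|\hat\phi_u-\phi_u\|^2\le\frac{3n}K,\qquad\mathbb E|S|\le Kd,\qquad\mathbb E\sum_{u\in H}|S\cap R'(u)|\le\frac{K^2dn}L .
\]
Fix $S$ for which each quantity is at most four times its bound, and put $r=16K^2d/L$. At most $n/4$ vertices of $H$ have $\|\hat\phi_u-\phi_u\|>\frac14$, and at most $n/4$ have $|S\cap R'(u)|>r$. So at least $n/2$ codes lie within $\frac14$ of a subspace spanned by at most $r$ of the vectors $\psi_v$, $v\in S$.

The number of these subspaces is at most $L^r(1+1/L)^{|S|}\le(eL)^r$. Distinct codes are at distance at least $1$. Hence the codes near one subspace project to a $\frac12$-separated subset of its unit ball, and by volume there are at most $5^r$ of them. Thus $n/2\le(5eL)^r$. This proves the lemma for $n\ge3$, and the case $n=2$ is trivial.
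\end{proof}

\begin{theorem}[General Lower Bound]\label{thm:lower}
Every graph of degree at most $\Delta$ satisfies
\[
d_\epsilon(\Gamma)\ge c\,\epsilon^2\min\{N,\ 2^{\sigma_\Gamma(C\epsilon)/8}\log N\}.
\]
\end{theorem}
\begin{proof}
Take $C^2=\max\{8000C_0,\,2\Delta+2\}$. Put $s=\sigma_\Gamma(C\epsilon)$ and $L_0=\min\{N,2^{s/4}\}$. The codes are $1$-separated unit vectors, so $N\le3^d$. This already proves the theorem if $\epsilon^2L_0\le2^{30}$. Assume otherwise, so that $s\ge2$ and $2\sqrt\theta<\frac1{8000}$.

Take $U_0$ from Lemma \ref{lem:dual} with $\eta=C\epsilon$, and apply Theorem \ref{thm:rows} with $U=U_0+\epsilon^2$. Consider any $\epsilon$-accurate embedding for the resulting coloring. Since $U(V)\ge C^2\epsilon^2N$, the bound in the second claim of that theorem is at most $\frac1{4000}$. By Markov's inequality, the set $H$ of vertices with
\[
\sum_{v\notin R(u)}Y_{uv}^2\le\frac1{1000}\qquad\text{and}\qquad|R(u)|\le1+8\theta N
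\]
has $\mu(H)\ge\frac12$. Since $U\le\Delta+1$, its size satisfies $n\ge U(V)/(2\Delta+2)\ge\epsilon^2N$.

Put $L=\epsilon^2L_0/9$. Then $2\le L\le n$ and $1+8\theta N\le9N/L_0\le n/L$. Lemma \ref{lem:count} gives
\[
d\ge c\,\epsilon^2L_0\,\frac{\log(\epsilon^2N)}{\log(\epsilon^2L_0)}\ge c\,\epsilon^2L_0\,\frac{\log N}{\log L_0},
\]
where the second step uses $L_0\le N$. If $L_0=N$, this is $c\epsilon^2N$. Otherwise $L_0/\log L_0\ge\sqrt{L_0}=2^{s/8}$.
\end{proof}

This completes the proof of \eqref{eq:main}.

\section{Expanders}

If sets of logarithmic size expand, then the rows of $Y$ concentrate on the diagonal, and almost no compression is possible.

\begin{theorem}[Expanders Are Incompressible]\label{thm:exp}
Let $N\ge5$ and $h>0$. Suppose that for every set $F$ with $|F|\le10\log_2N$, at least $h|F|$ adjacent pairs have exactly one vertex in $F$. Then
\[
d_\epsilon(\Gamma)\ge(1-C\epsilon^2/h^2)N-2 .
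\]
\end{theorem}
\begin{proof}
Put $s=\lceil10\log_2N\rceil$. If $g$ is supported on fewer than $s$ vertices, then integrating over the level sets of $g^2$ gives
\[
h\|g\|^2\le\sum_{\{u,v\}:\,u\sim v}|g(u)^2-g(v)^2|\le\sqrt{2\Delta\,\En(g)}\,\|g\| .
\]
So \eqref{eq:hardy} holds with the constant weight $U=h^2/(2\Delta)$. Since $\theta\le N^{-5/2}$, the first claim of Theorem \ref{thm:rows} gives $\sum_u|R(u)\setminus\{u\}|<1$, that is, $R(u)\subseteq\{u\}$ for all $u$. The second claim then gives $\sum_{u\ne v}Y_{uv}^2\le2+C\epsilon^2N/h^2$. Now use \eqref{eq:polar}.
\end{proof}

Colors can be simulated by degrees. This gives a lower bound that involves neither colors nor vector-valued queries. It uses only the scalar formulas for edges and degrees from Sections 5.2 and 5.7 of \cite{Qiu}.

\begin{corollary}[Edge and Degree Queries]
There are an absolute constant $\epsilon_0>0$ and arbitrarily large directed graphs $\Gamma'$, with $N'$ vertices and degree at most $26$, that have the following property. Suppose that unit codes $\phi_v\in\R^d$ and a matrix $G$ satisfy:
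\begin{enumerate}
\item $|\dprod{\phi_u}{\phi_v}|\le\epsilon_0$ for all $u\ne v$.
\item $|\phi_u^TG\phi_v-1|\le\epsilon_0$ for every edge $u\to v$.
\item $\|G\phi_v\|^2$ and $\|G^T\phi_v\|^2$ are within $\epsilon_0$ of the in-degree and out-degree of $v$, for every $v$.
\end{enumerate}
Then $d\ge N'/48$.
\end{corollary}
\begin{proof}
Let $\Gamma$ be an orientation of a large graph from a family of cubic expanders, and take $\Delta=3$, $q=20$. By Theorem \ref{thm:exp}, there are an absolute $\epsilon$ and a coloring $\chi$ for which every $\epsilon$-accurate embedding has $d\ge N/2$.

Replace each edge by a directed path of length two. Then attach outgoing leaves to each original vertex $v$ until its out-degree is $3+\chi(v)$. This gives $\Gamma'$, with adjacency matrix $A'$ and $N'\le24N$.

If $v$ has in-degree $j$ in $\Gamma'$, expanding the square gives
\[
\Big\|G\phi_v-\sum_{u\to v}\phi_u\Big\|^2\le(1+j+j^2)\epsilon_0 .
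\]
The analogous bound holds for $G^T$. By \eqref{eq:AY} and the identity in the proof of Corollary \ref{cor:tensor}, the matrix $\tilde G=\Psi A'\Psi^T$ and its transpose have total squared error $O(\epsilon_0N)$. Also $\|\tilde G\|\le26$. By \eqref{eq:tele}, each fixed polynomial in $\tilde G,\tilde G^T$ therefore represents the same polynomial in $A',A'^T$ with total squared error $O(\epsilon_0N)$.

The matrix $A'A'^T$ counts common out-neighbors, so it is block diagonal. An original vertex $v$ forms a $1\times1$ block with entry $3+\chi(v)$. The midpoints form all-ones blocks of size at most $3$, and the leaves give zero. Let $p_i$ be a polynomial equal to $1$ at $3+i$ and to $0$ at the other integers in $[0,23]$. Then $p_i(A'A'^T)$ is the projection onto the original vertices of color $i$. Moreover, $A'^2$ and its transpose act on the original vertices as $A$ and $A^T$.

So the codes of the original vertices, with the matrices $\tilde G^2$ and $p_i(\tilde G\tilde G^T)$, form an $O(\sqrt{\epsilon_0})$-accurate embedding of $(\Gamma,\chi)$. For small $\epsilon_0$ this forces $d\ge N/2$.
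\end{proof}

\section{Planar Graphs}

Recursive use of planar separators \cite{LT} gives $s_\Gamma(\delta)\le C/\delta^2$ for $\delta\le1$, from which Lemma \ref{lem:round} yields only $\sigma_\Gamma(\eta)\le C/\eta^4$. To obtain the right exponent, we run the recursion with smooth cuts. Related constructions of functions with small support and low energy appear in \cite{KLPT}.

We use two published facts. First, a planar graph with at least five vertices and degree at most $\Delta$ has unit vectors $z(v)\in\R^3$ with $\sum_vz(v)=0$ and $\En(z)\le8\Delta$. Spielman and Teng \cite{ST} construct these vectors in the proof of their bound on the Fiedler value. Second, there are $2^{O(s)}$ unlabeled planar graphs on $s$ vertices \cite{Turan}.

\begin{lemma}[Smooth Planar Partitions]\label{lem:planar}
For each integer $s\ge5$, a planar graph with $n$ vertices and degree at most $\Delta$ has a partition of unity with width at most $s$ and energy at most $Cn/s$.
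\end{lemma}
\begin{proof}
If $n\le s$, the constant function has energy zero. Put $x=n/s$. We prove by induction on $n$ that, when $x\ge\frac1{12}$, the energy can be made at most $C_1(x-\frac14\sqrt x)$. This quantity is nonnegative, so we may assume $n>s$.

Some coordinate $g$ of $z$ has mean zero and mean square at least $\frac13$. Since $|g|\le1$, its positive and negative parts each have mean at least $\frac16$. Hence the sets $\{g\le0\}$ and $\{g\ge\frac1{12}\}$ each have at least $n/12$ vertices.

Split $[0,\frac1{12}]$ into $k=\lceil100\sqrt x\rceil$ equal intervals. Let $g_i$ be $g$ truncated to the $i$th interval, and let $n_i$ be the number of vertices at which $g$ lies in its interior. Then $\sum_i\En(g_i)\le8\Delta$ and $\sum_in_i\le n$. So some $i$ has $\En(g_i)\le16\Delta/k$ and $n_i\le2n/k$. Rescale this $g_i$ affinely to a function $\alpha$ with minimum $0$ and maximum $\frac\pi2$. Then $\En(\alpha)\le C\sqrt x$.

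Let $V_1=\{\alpha<\frac\pi2\}$, $V_2=\{\alpha>0\}$ and $x_a=|V_a|/s$. We have
\[
\frac{x}{12}\le x_a\le\frac{11x}{12},\qquad x\le x_1+x_2\le x+\frac{\sqrt x}{50}.
\]
It follows that $x_1x_2\ge x^2/24$, and so $\sqrt{x_1}+\sqrt{x_2}\ge1.1\sqrt x$. Take partitions of unity $f^1,f^2$ on the two induced subgraphs by induction, extend them by zero, and set
\[
f=(\cos\alpha)f^1\oplus(\sin\alpha)f^2 .
\]
This is a partition of unity of width at most $s$. Unit vectors $y,y'$ satisfy $\|ay-by'\|^2=(a-b)^2+ab\|y-y'\|^2$. So $\En(f)$ is at most $\En(\alpha)$ plus the energies of $f^1$ and $f^2$ on their own subgraphs. Therefore
\[
\En(f)\le C\sqrt x+C_1\big(x+0.02\sqrt x-0.275\sqrt x\big)\le C_1\big(x-\tfrac14\sqrt x\big),
\]
provided that $C_1\ge200C$.
\end{proof}

\begin{theorem}[Optimal Dimension for Planar Graphs]
Let $\Delta\ge4$.
\begin{enumerate}
\item Every planar graph of degree at most $\Delta$ has $d_\epsilon(\Gamma)\le2^{C/\epsilon^2}\log N$.
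\item If $\epsilon\le c$ and $N\ge N_0(\epsilon)$ is a square, then every orientation of the $\sqrt N\times\sqrt N$ grid has $d_\epsilon(\Gamma)\ge2^{c/\epsilon^2}\log N$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, use Lemma \ref{lem:planar} with $s=\lceil C/\epsilon^2\rceil$. Up to isomorphism there are at most $2^{Cs}$ colored directed planar graphs on at most $s$ vertices. So Theorem \ref{thm:codes} applies with $m\le2^{Cs}$ and $\eta=c\epsilon$.

For the second claim, recall that a set of $a$ points in $\mathbb Z^2$ has at least $4\sqrt a$ boundary edges. A partition of the grid into parts of size at most $s$ therefore separates at least $2N/\sqrt s-2\sqrt N$ adjacent pairs. Thus $s_\Gamma(\delta)\ge\delta^{-2}$ when $N\ge4/\delta^2$. Lemma \ref{lem:round} and Theorem \ref{thm:lower} give $d_\epsilon\ge c\epsilon^22^{c/\epsilon^2}\log N$ for large $N$. For small $\epsilon$, the prefactor is absorbed into the exponent.
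\end{proof}

\section{Classes of Graphs}

In this section $\mathcal G$ is a class of directed graphs of degree at most $\Delta$ that is closed under taking subgraphs. Implied constants may depend on $\mathcal G$ and $\epsilon$.

We use a theorem of Romero, Wrochna and \v Zivn\'y \cite[Theorem 1.6]{RWZ}. If $\mathcal G$ is hyperfinite, then for each $\delta>0$ there is an $s$ with the following property. Every graph in $\mathcal G$ has a random vertex set that contains each vertex with probability at most $\delta$, and whose removal leaves components of size at most $s$.

\begin{theorem}[Logarithmic Dimension]
The following are equivalent:
\begin{enumerate}
\item $\mathcal G$ is hyperfinite.
\item For every $\epsilon$, every colored graph from $\mathcal G$ has a uniformly $\epsilon$-accurate embedding of dimension $O(\log N)$ with $\|G\|\le\Delta$ and $\|P_i\|\le1$.
\item For every $\epsilon$, $d_\epsilon(\Gamma)=O(\log N)$ on $\mathcal G$.
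\end{enumerate}
\end{theorem}
\begin{proof}
Assume the first statement. Take the random vertex set above, and partition $V$ into the removed vertices, as singletons, and the remaining components. An adjacent pair is separated with probability at most $2\delta$. For $F\subseteq V$, put $f_F=\sqrt{\Pr(F\text{ is a part})}\;1_F$. This partition of unity has width at most $s$, and $\|f(u)-f(v)\|^2\le4\delta$ whenever $u\sim v$. Theorem \ref{thm:codes} with $\delta=c\epsilon^2$ and $\eta=c\epsilon$ gives the second statement, which implies the third.

If $\mathcal G$ is not hyperfinite, then by Lemma \ref{lem:round} there is an $\epsilon$ for which $\sigma_\Gamma(C\epsilon)\to\infty$ along a sequence in $\mathcal G$. Along this sequence $N\to\infty$ as well, and Theorem \ref{thm:lower} gives $d_\epsilon/\log N\to\infty$.
\end{proof}

Combine the second statement with Corollary \ref{cor:words}. For fixed $\ell$, we get an embedding of dimension $O(\log N)$ in which rounding $\phi_u^TG^\ell\phi_v$ gives the exact number of walks of length $\ell$ from $u$ to $v$, for every pair. The same holds when edges are reversed or colors are prescribed along the walk. For comparison, the scaling given in \cite{Qiu} for random codes and $\Theta(N)$ edges is $d\approx N^{\ell/(\ell+1)}$.

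\begin{theorem}[Dimension Gap]
Suppose that $d_\epsilon(\Gamma)=o(N)$ on $\mathcal G$ for every $\epsilon$. Then, for every fixed $\epsilon$ and $j\ge1$,
\[
d_\epsilon(\Gamma)=O(\log N\cdot\log^{(j)}N)\quad\text{on }\mathcal G\text{ as }N\to\infty,
\]
where $\log^{(j)}$ is the $j$-fold iterated logarithm.
\end{theorem}
\begin{proof}
For each $\epsilon$ and all large $N$, the minimum in Theorem \ref{thm:lower} must be less than $N$, so $\sigma_\Gamma(C\epsilon)\le8\log_2N$. By Lemma \ref{lem:round}, for each $\delta>0$ there is an $n_0$ such that
\[
s_\Gamma(\delta)\le\max\{n_0,\,8\log_2N\}\quad\text{for all }\Gamma\in\mathcal G .
\]
The parts induce graphs in $\mathcal G$, so we can split them again. After $k$ rounds, at most $k\delta N$ adjacent pairs are separated and the parts have size $O(\log^{(k)}N)$. Since $\delta$ is arbitrary, Lemma \ref{lem:round} gives $\sigma_\Gamma(\eta)=O(\log^{(k)}N)$ for all fixed $\eta$ and $k$. Take $k=j+2$ in the upper bound of \eqref{eq:main}.
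\end{proof}

\section{The Role of Direction and Transposition}\label{sec:scope}

Two short constructions show which features of the model the lower bounds depend on. Each works for every graph of bounded degree of the stated kind, including expanders, and gives dimension $O(\log N)$ for fixed $\epsilon$.

First, suppose that the graph is undirected and has a single color. Split $[-\Delta,\Delta]$ into $O(1/\eta)$ intervals of length at most $\eta$, with midpoints $\lambda_k$, and let $E_k$ be the corresponding spectral projections of $A$. The vectors $x_v=\sum_ke_k\otimes E_ke_v$ are orthonormal, and $\operatorname{diag}(\lambda_k)\otimes I$ has a residual of norm at most $\eta$ at each vertex. Lemma \ref{lem:JL} applies. So a lower bound beyond $\log N$ needs either directions or colors.

Second, suppose that we drop the transposition rule. List $A,A^T,D_1,\dots,D_q$ as $B_1,\dots,B_{q+2}$, and allow them to be represented by unrelated matrices $M_k$, which need not be symmetric. In the spirit of \cite{Ravfogel}, store the answers inside the code:
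\[
x_v=e_0\otimes e_v+\eta\sum_ke_k\otimes B_ke_v,\qquad M_k=\eta^{-1}e_0e_k^T\otimes I .
\]
These vectors are orthonormal to within $C\eta^2$, and $M_kx_v$ is within $C\eta$ of $\sum_u(B_k)_{uv}x_u$. For small $\eta$, the proof of Lemma \ref{lem:JL} applies unchanged. A tensor product embedding cannot use this construction, because reversing the edges transposes $\sum\phi_u\phi_v^T$ and the subsetting matrices are symmetric.

\section{Conclusion}

We determined when the neighbor and subsetting operations of a tensor product embedding survive compression, for bounded-degree graphs with worst-case colorings and freely chosen codes. Hyperfinite classes compress to logarithmic dimension, with optimal overhead $2^{\Theta(1/\epsilon^2)}$ for planar graphs at small $\epsilon$ and large $N$. Expanders need almost the full adjacency matrix. For a class closed under subgraphs, sublinear dimension at every accuracy already implies nearly logarithmic dimension.

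Two points remain open. The exponents in \eqref{eq:main} differ by a factor of order $\log\sigma_\Gamma$ and by a constant rescaling of $\epsilon$, and we have removed the logarithm only for planar graphs. Also, our guarantee at every vertex uses the matrices of Theorem \ref{thm:codes}. For the sum of tensor products of whitened codes, we have proved accuracy only in mean square.

\end{document}
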